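# A Complexity Trichotomy for Constructive Transportability between Finite Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Constructive transportability asks for one kernel, acting separately on each shifted district, that turns the interventional laws of a source causal model into those of a target. Felekis, Giampouras, Zennaro and Damoulas (2026) show that, on finite state spaces, each component obeys a linear system once the earlier components are fixed. We determine how far this extends to the whole kernel. We fix any selection diagram, let its shifted districts change freely, and take rational probability tables as input. The interventions include the observational regime and never split a shifted district. There are exactly three cases. If no two shifted districts are adjacent or have children in a common invariant district, existence is a linear program. If two are adjacent, it is complete for the existential theory of the reals, and every solution can be irrational. In the remaining case it is NP-complete for strictly positive models, because the invariant mechanisms force each component to act as a bijection between two polytopes. The districts need not be acyclically ordered. Approximation does not remove the obstacle: with adjacent shifted districts, for every fixed $\varepsilon>0$ it is NP-hard to distinguish exact transportability from total variation error at least $1-\varepsilon$ for every constructive kernel.

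## 1. Introduction

Two hospitals record each patient's age group, dose and recovery. An analyst wants conversion tables, one for each mechanism that differs, that make the records of the first hospital look like those of the second. If only the age mix differs, there is one table to find. If the dosing policy differs too, there are two, and they must work together. How hard they are to find turns out to depend on whether the dose is assigned independently of age.

Classical transportability treats one causal query at a time (Pearl and Bareinboim, 2014). Building on causal abstraction (Rubenstein et al., 2017), Felekis et al. (2026) ask instead for a *constructively interventionally consistent kernel* (CICk), which transports all queries together. They characterise it recursively and prove that each stage is a linear feasibility problem on finite state spaces. The coefficients of a stage depend on the earlier choices, however, so this does not decide whether a CICk exists. The recursion also needs an acyclic order on the districts, and they leave the cyclic case open.

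For a single kernel, the question is the comparison of experiments of Blackwell (1953). For two kernels applied to one joint law, it is one-shot non-interactive simulation. The closest result we know is the NP-hardness of exact one-shot simulation (Chen et al., 2023). Ghazi et al. (2016) study the different problem in which many source samples are available. Completeness for the existential theory of the reals, $\exists\mathbb R$, is known for nonnegative matrix factorisation (Shitov, 2016) and for probabilistic causal satisfiability (Mossé et al., 2021). Our intermediate case arises from a feature absent from these problems: the same invariant mechanism occurs in both source and target.

Our contributions, in the finite setting of Section 2, are as follows.

- **A classification of all selection diagrams** (Sections 3 and 4). For positive models, existence of a CICk is in P, NP-complete or $\exists\mathbb R$-complete, according to a graphical test. Only in the first case do the CICks always form a convex set. Cyclic district quotients are included.
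- **Rigidity from invariance** (Section 4.2). For positive models without adjacent shifted districts, every connected component of the set of CICks is a product of rational polytopes.
- **An optimal hardness gap** (Section 5). With adjacent shifted districts, it is NP-hard to distinguish error $0$ from error $1-\varepsilon$. This and the $\exists\mathbb R$-completeness strengthen the classical result of Chen et al. in two directions.

## 2. Background

### 2.1 Structural causal models

Let $\mathcal G$ be an acyclic directed mixed graph. Its *districts* are the connected components of its bidirected edges. A structural causal model (SCM) on $\mathcal G$ has equations $X_j=f_j(X_{\operatorname{PA}(j)},U_j)$, and exogenous variables in different districts are independent. A mechanism may ignore some of its arguments. All endogenous state spaces are finite.

A *selection diagram* marks $m\ge1$ districts $B_1,\dots,B_m$ as shifted. We call these *blocks*. Source and target have the same state spaces. They have the same structural functions and exogenous law on every other district, and may differ arbitrarily on the blocks. In the Markovian case, the blocks are the shifted nodes.

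For a node set $H$ and $\alpha\in\{s,t\}$, let $q^\alpha_H(x)$ be the probability, in model $\alpha$, that $f_j(x_{\operatorname{PA}(j)},U_j)=x_j$ for all $j\in H$. Independence across districts gives the factorisation of Tian and Pearl (2002): for $\iota=\operatorname{do}(X_J=a)$,

$$P_\alpha^{(\iota)}(x)=\mathbf 1[x_J=a]\prod_{\text{districts }D}q^\alpha_{D\setminus J}(x).\tag{1}$$

The factor $q_H^\alpha$ depends only on $H$ and its parents, and can only increase when $H$ shrinks. The factors of invariant districts do not depend on $\alpha$.

### 2.2 Constructive kernels

Distributions are row vectors. A *constructive kernel* $K=(K_1,\dots,K_m)$ applies a row-stochastic matrix $K_i$ independently to each block $B_i$ and leaves the other nodes unchanged. It is a *CICk* over an intervention family $\mathcal I$ if $P_s^{(\iota)}K=P_t^{(\iota)}$ for all $\iota\in\mathcal I$.

**Definition 1 (Instances).** For a fixed diagram, an *instance* lists the state spaces, a family $\mathcal I$, and rational tables $P_s^{(\iota)},P_t^{(\iota)}$ for $\iota\in\mathcal I$, promised to come from a pair of SCMs as above. The family contains the observational regime $\emptyset$. As in Assumption 1 of Felekis et al., each intervention fixes all or none of each block. The instance is *positive* if both observational laws have full support.

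Write a state as $(x_1,\dots,x_m,z)$, where $x_i$ is the state of $B_i$. Fixing $\iota$ and $z$ gives a pair of *slices*

$$S(x_1,\dots,x_m)=P_s^{(\iota)}(x_1,\dots,x_m,z),\qquad T(x_1,\dots,x_m)=P_t^{(\iota)}(x_1,\dots,x_m,z).$$

Thus $K$ is a CICk exactly when $S(K_1\otimes\dots\otimes K_m)=T$ for every pair of slices. We abbreviate the left side to $SK$.

### 2.3 The existential theory of the reals

The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities. The slice equations put existence of a CICk in $\exists\mathbb R$.

The problem ETR-INV asks whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$. It is $\exists\mathbb R$-complete (Abrahamsen et al., 2018, Theorem 7).

## 3. A hierarchy of selection diagrams

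Our central question is the following.

> *For which diagrams is exact model-level transport a linear problem, and what replaces linearity on the others?*

**Definition 2 (Diagram types).** A diagram is *adjacent* if a directed edge joins two different blocks. It is *married* if it is not adjacent and some invariant district has parents in two different blocks. Otherwise it is *separated*.

**Theorem 1 (Trichotomy).** *Fix a selection diagram, with instances as in Definition 1.*

1. *If it is separated, the CICks form a possibly empty product of rational polytopes, and existence is decidable in polynomial time.*
2. *If it is married, existence is NP-complete on positive instances. The CICks of a positive instance have finitely many connected components, each a product of rational polytopes, and the number of components can be arbitrarily large. Without positivity, existence is $\exists\mathbb R$-complete.*
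3. *If it is adjacent, existence is $\exists\mathbb R$-complete, even on positive instances. Some positive instance has a nonempty disconnected set of CICks, each of which has an irrational entry.*

*All lower bounds hold already for $\mathcal I=\{\emptyset\}$.*

The table includes the results on deterministic maps and approximation proved below. In the examples, $X$ and $Y$ are shifted.

| | Separated | Married | Adjacent |
|---|---|---|---|
| Example | $X\leftarrow Z\to Y$ | $X\to Z\leftarrow Y$ | $X\to Y$ |
| CICk, positive instances | P | NP-complete | $\exists\mathbb R$-complete |
| CICk, all instances | P | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| Deterministic CICk, positive instances | P | graph-isomorphism-complete | graph-isomorphism-complete |
| Least total variation error | factor $2m-1$ in polynomial time | NP-hard within any factor | $0$ versus $1-\varepsilon$ is NP-hard |

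**Remark (Cyclic quotients).** Theorem 1 uses no order on the districts. For example, the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$ has a cyclic district quotient. With $\{X,Y\}$ shifted it is separated, so a linear program decides whether a CICk exists.

## 4. Characterising Exact Transport

### 4.1 Separated diagrams

Let $S_i$ and $T_i$ denote the marginals of a pair of slices on block $i$.

**Proposition 2 (Linear characterisation).** *In a separated diagram, $K$ is a CICk if and only if $S_iK_i=T_i$ for every block $i$ and every pair of slices.*

*Proof.* Each district factor in (1) involves at most one block, and the indicator factorises over nodes. Hence $S$, $T$ and $SK$ are nonnegative product tensors. Such a tensor is determined by its marginals, and the marginals of $SK$ are $S_iK_i$. ∎

This gives one linear program per block and proves Theorem 1(1).

### 4.2 Married diagrams

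Here the slice equations are multilinear. However, the same invariant factors occur on both sides, so the equations can be iterated.

For a tensor $M$, a *mode-$i$ fibre* is a vector obtained by fixing all indices except the $i$th. Let $E_i(M)$ be the span of these fibres, and let $\Pi_i(M)$ be the polytope of probability vectors in $E_i(M)$.

**Lemma 3 (Rigidity).** *Let $M$ be a strictly positive tensor and $A_1,\dots,A_k$ nonnegative square matrices with $M(A_1\otimes\dots\otimes A_k)=M$. Then $v\mapsto vA_i$ maps the cone of nonnegative vectors in $E_i(M)$ bijectively onto itself.*

*Proof.* Put $A=A_i$ and $W=\bigotimes_{j\ne i}A_j$, with $W=1$ if $k=1$. View $M$ as the matrix whose rows are its mode-$i$ fibres, so that $W^\top MA=M$. Let $V=E_i(M)$, and let $C$ be its cone of nonnegative vectors.

The rows of $W^\top M$ lie in $V$, so $V\subseteq VA$. Comparing dimensions gives $VA=V$. Thus $g:v\mapsto vA$ is invertible on $V$, and $g(C)\subseteq C$. It remains to show $g^{-1}(C)\subseteq C$.

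Let $a_n$ and $w_n$ be the sums of the entries of $A^n$ and $W^n$. Summing the entries of $(W^n)^\top MA^n=M$ gives

$$0<a_nw_n\le \frac{\sum M}{\min M}.$$

The maps $g_n=g^n/a_n$ are bounded. Their inverses are bounded too, because $g_n^{-1}$ sends the rows of $M$, which span $V$, to the rows of $a_n(W^n)^\top M$. A subsequence $g_{n_j}$ therefore converges to an invertible map, and $g_{n_j}^{-1}g_{n_{j+1}}\to\mathrm{id}$. Consequently

$$g^{-1}=\lim_{j\to\infty}\frac{a_{n_j}}{a_{n_{j+1}}}\,g^{\,n_{j+1}-n_j-1}.$$

Every map on the right preserves the closed cone $C$. ∎

The last step is the standard recurrence argument for compact semigroups. For a related description of the fixed points of product quantum channels, see Jaques and Rahaman (2017).

**Proposition 4 (Polytope bijections).** *Consider a positive instance on a diagram that is not adjacent. For every CICk $K$, every nonzero pair of slices and every $i$, the component $K_i$ maps $\Pi_i(S)$ bijectively onto $\Pi_i(T)$.*

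*Proof.* If the intervention sets $B_i$ to $a_i$, both polytopes equal $\{\delta_{a_i}\}$. Marginalising $SK=T$ gives $\delta_{a_i}K_i=\delta_{a_i}$, as required.

Now sum out the intervened blocks. No block has a parent in another block, so (1) gives

$$S=M\prod_i w_i^s(x_i),\qquad T=M\prod_i w_i^t(x_i).$$

Here $w_i^\alpha$ is the factor of $B_i$, and $M$ is the common product of invariant factors. Positivity of the observational laws gives $q_{D\setminus J}^\alpha\ge q_D^\alpha>0$, so all these factors are strictly positive.

With $A_i=\operatorname{diag}(w_i^s)K_i\operatorname{diag}(w_i^t)^{-1}$, the equation $SK=T$ becomes $M(\bigotimes_iA_i)=M$. Moreover,

$$E_i(S)=E_i(M)\operatorname{diag}(w_i^s),\qquad E_i(T)=E_i(M)\operatorname{diag}(w_i^t).$$

By Lemma 3, $K_i$ is a bijection between the nonnegative vectors of these two spaces. It also preserves total mass. ∎

**Corollary 5 (Rational components).** *Under the same hypotheses, the CICks have finitely many connected components, each a product of rational polytopes, and existence is in NP.*

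*Proof.* For every nonzero pair of slices and every $i$, fix a basis of $E_i(S)$ consisting of vertices of $\Pi_i(S)$. Such a basis exists because the fibres are nonnegative. By Proposition 4, a CICk $K$ sends each basis vector to a vertex of $\Pi_i(T)$. Call the list of all these images its *signature*. There are finitely many signatures.

Let $K'$ be any constructive kernel with the same images as a CICk $K$. Then $K_i'$ and $K_i$ agree on $E_i(S)$. Since $S\in\bigotimes_iE_i(S)$, we get $SK'=SK=T$, so $K'$ is a CICk. The CICks with a given signature are therefore defined by separate linear constraints on each $K_i$. These finitely many sets are disjoint, compact and convex, so they are the connected components.

Vertices of rational polytopes have encoding length polynomial in that of the defining constraints (Schrijver, 1986, Chapter 10). Apply this first to $\Pi_i(S)$ and $\Pi_i(T)$, and then to a component. Each component thus contains a rational CICk of polynomial size, which can be checked by multiplication. ∎

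For the lower bound, we need an invariant district that compares its two parents.

**Lemma 6 (Comparison mechanism).** *Fix a married diagram. Let $\alpha_x$ ($x\in\mathcal X$) and $\beta_y$ ($y\in\mathcal Y$) be rational probability vectors on $[n]$, $n\ge2$, and put $G(x,y)=\langle\alpha_x,\beta_y\rangle$. Let $\mu,\mu'$ and $\nu,\nu'$ be rational laws on $\mathcal X$ and $\mathcal Y$. One can construct in polynomial time an instance with $\mathcal I=\{\emptyset\}$ whose CICks are the stochastic pairs $(K,L)$ satisfying*

$$\mu K=\mu',\quad \nu L=\nu',\quad K^\top\operatorname{diag}(\mu)\,G\operatorname{diag}(\nu)\,L=\operatorname{diag}(\mu')\,G\operatorname{diag}(\nu').\tag{2}$$

*The instance is positive if the four laws have full support.*

*Proof.* The diagram contains $u\to c_1\leftrightarrow\dots\leftrightarrow c_\ell\leftarrow v$, with $\ell\ge1$, where $u$ and $v$ lie in different blocks and the $c_j$ lie in one invariant district. Give every other node one state. Let $(X_u,X_v)$ have law $\mu\otimes\nu$ in the source and $\mu'\otimes\nu'$ in the target.

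Using private noise, $c_1$ draws $\Lambda_0\sim\alpha_{X_u}$ and $c_\ell$ independently draws $\Lambda_\ell\sim\beta_{X_v}$. The bidirected edges carry independent uniform labels $\Lambda_1,\dots,\Lambda_{\ell-1}\in[n]$. Node $c_j$ outputs the bit $\mathbf 1[\Lambda_{j-1}=\Lambda_j]$, flipped independently with probability $1/4$.

By symmetry, the law of the output string $c$ given $(\Lambda_0,\Lambda_\ell)$ depends only on whether $\Lambda_0=\Lambda_\ell$. Hence

$$\Pr(c\mid x,y)=\gamma_c+\kappa_cG(x,y)>0,\qquad \textstyle\sum_c\gamma_c=1,\quad\sum_c\kappa_c=0.$$

Before the flips, the all-ones string is possible exactly when $\Lambda_0=\Lambda_\ell$. The flips act invertibly on laws, so some $\kappa_c\neq0$.

Summing the slice equations over $c$ gives the first two equations of (2). Given those, the slice equation for $c$ is $\kappa_c$ times the third. ∎

**Proposition 7 (NP-hardness).** *On every married diagram, existence is NP-hard for positive instances, and the number of components is unbounded.*

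*Proof.* Given graphs $F,F'$ on $[n]$, it is NP-hard to decide whether $F$ is isomorphic to a subgraph of $F'$, since $F$ may be an $n$-cycle.

Let $\mathcal Y=[n]$, with $\beta_y=e_y$ and $\nu=\nu'$ uniform. Let $\mathcal X$ consist of all vertices $i$ and all unordered pairs $ij$, with $\alpha_i=e_i$ and $\alpha_{ij}=(e_i+e_j)/2$. Define

$$\mu_F(ij)=\frac{1+\mathbf 1[ij\in F]}{n^2},\qquad \mu_F(i)=\frac1n-\frac12\sum_{j\ne i}\mu_F(ij)\ge\frac1{n^2}.$$

This is a positive law whose barycentre $\sum_x\mu_F(x)\alpha_x$ is uniform. Apply Lemma 6 with $\mu=\mu_F$ and $\mu'=\mu_{F'}$.

Put $A=\operatorname{diag}(\mu')^{-1}K^\top\operatorname{diag}(\mu)$. Then $(K,L)$ is a CICk exactly when $A$ is row-stochastic, $L$ is doubly stochastic, $\mu'A=\mu$ and $AGL=G$. Let $\bar\alpha_x$ be row $x$ of $AG$ and let $l_y$ be column $y$ of $L$. Both are probability vectors, and the last equation reads

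$$\langle\bar\alpha_x,l_y\rangle=\alpha_x(y).$$

Taking $x=y=i$ forces $\bar\alpha_i=l_i=e_{\pi(i)}$ for some $\pi(i)$. Taking $x=i\ne y$ shows that $\pi$ is a permutation. It follows that $\bar\alpha_{ij}=(e_{\pi(i)}+e_{\pi(j)})/2$.

Thus row $ij$ is the only row of $A$ that can put mass on the pair $\pi(i)\pi(j)$. From $\mu'A=\mu$ we get

$$\mu_F(\pi(i)\pi(j))\le\mu_{F'}(ij)\quad\text{for all }i\ne j.\tag{3}$$

This says that $\pi^{-1}$ embeds $F$ in $F'$.

Conversely, suppose $\pi$ satisfies (3), and set $l_y=e_{\pi(y)}$. Let $A$ send $i$ to $\pi(i)$. Let it send $ij$ to $\pi(i)\pi(j)$ with probability $\mu_F(\pi(i)\pi(j))/\mu_{F'}(ij)$, and otherwise to $\pi(i)$ or $\pi(j)$ with equal probability. Then $AGL=G$. The laws $\mu'A$ and $\mu$ agree on pairs and have the same barycentre, so they agree on vertices too.

When $F$ has no edges, $L$ ranges over exactly the $n!$ permutation matrices. This gives at least $n!$ components. ∎

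For the collider $X\to Z\leftarrow Y$, the stagewise systems at $X$ and $Y$ are just $\mu K=\mu'$ and $\nu L=\nu'$, which are always feasible. The difficulty sits at the invariant node $Z$, where there is no component left to choose.

### 4.3 Adjacent diagrams

Let $u\to v$ join two blocks, and give every other node one state. Any two joint laws $P,Q$ of $(X_u,X_v)$ then form an instance with $\mathcal I=\{\emptyset\}$. Its CICks are the stochastic solutions of

$$K^\top PL=Q.\tag{4}$$

Suppose $P$ and $Q$ have the same full-support marginals $\mu,\nu$. For rational $0<\lambda<1$, consider the positive laws

$$P_\lambda=(1-\lambda)P+\lambda\,\mu\otimes\nu,\qquad Q_\lambda=(1-\lambda)Q+\lambda\,\mu\otimes\nu.\tag{5}$$

Equation (4) has the same solutions for $(P_\lambda,Q_\lambda)$ as for $(P,Q)$, because either version implies $\mu K=\mu$ and $\nu L=\nu$. We may therefore use zeros in the construction and remove them afterwards.

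**Lemma 8 (Bilinear systems).** *Given rational $3\times3$ matrices $H_{ab}$ and rationals $t_{ab}$, for $a,b\in[n]$, it is $\exists\mathbb R$-hard to decide whether there are $x_a,y_b\in[-1,1]^3$ with $x_aH_{ab}y_b^\top=t_{ab}$ for all $a,b$.*

*Proof.* Start from ETR-INV. By adding variables and equations $\xi=\xi'$, make the variables within each equation distinct. In equation $b$, keep the last variable and replace the others by private copies $\eta_{b1},\eta_{b2}\in[1/2,2]$, as needed. Add equations tying each copy to its original.

Every equation now involves one $\xi_a$ and one pair $\eta_b$, and is affine in each. No pair $(a,b)$ has two equations. Rescale $[1/2,2]$ affinely to $[-1,1]$, and write hats for rescaled values. With $x_a=(1,\hat\xi_a,\cdot)$ and $y_b=(1,\hat\eta_{b1},\hat\eta_{b2})$, each equation takes the form $x_aH_{ab}y_b^\top=0$. The third coordinate of $x_a$ is unused.

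To enforce the leading ones, add vectors $x_0,y_0$ and require $x_a(1)y_0(1)=1=x_0(1)y_b(1)$ for all $a,b\ge0$. All first coordinates must then equal one common sign. Negating all vectors preserves every equation, so that sign may be taken positive. Finally, pad with trivial equations and renumber. ∎

**Lemma 9 (Staircase).** *Partition the states of each variable into nonempty levels $1,\dots,N$. Suppose $P$ and $Q$ have the same marginals $\mu,\nu$, and both have support $\{(x,y):\operatorname{level}(x)\le\operatorname{level}(y)\}$. Then every solution $(K,L)$ of (4) preserves levels.*

*Proof.* Fix $1\le k<N$. Let $\mathcal U$ be the set of states that $K$ can send to a level above $k$. Let $\mathcal V$ be the set of states that $L$ can send to a level at most $k$. By (4), $P$ vanishes on $\mathcal U\times\mathcal V$. So every level occurring in $\mathcal U$ exceeds every level occurring in $\mathcal V$.

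Since $\mu K=\mu$ and $\nu L=\nu$,

$$\mu(\mathcal U)\ge\mu(\operatorname{level}>k),\qquad\nu(\mathcal V)\ge\nu(\operatorname{level}\le k).$$

In each case, equality requires every state of the set to be sent to those levels with probability one.

The second inequality forces $\mathcal V$ to meet a level at least $k$. Hence $\mathcal U\subseteq\{\operatorname{level}>k\}$, and the first inequality makes these sets equal. This in turn forces $\mathcal V=\{\operatorname{level}\le k\}$. Neither kernel therefore crosses the cut at $k$, and $k$ was arbitrary. ∎

**Proof of Theorem 1(3).** Take a system from Lemma 8, scaled so that all coefficients have absolute value at most $1/2$. Put $N=2n$ and renumber the $y$-vectors $n+1,\dots,2n$. Set $H_{ab}=0$ and $t_{ab}=0$ for all other pairs in $[N]^2$. Every nontrivial equation now has $a\le b$.

Both variables take values in $[N]\times[3]\times\{\pm1\}$, and the first coordinate is the level. With $w=1/(18N(N+1))$, define

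$$P\big((a,i,\sigma),(b,j,\tau)\big)=w\,\mathbf 1[a\le b]\,\big(1+\sigma\tau H_{ab}(i,j)\big),$$

$$Q\big((a,i,\sigma),(b,j,\tau)\big)=w\,\mathbf 1[a\le b]\,\big(1+\sigma\tau\,t_{ab}/9\big).$$

These laws have the same marginals, which are uniform within each level.

Given a solution of the bilinear system, with unused vectors set to zero, let $K$ preserve levels and put

$$K\big((a,i,\sigma),(a,i',\sigma')\big)=\big(1+\sigma\sigma'x_a(i)\big)/6.$$

Define $L$ from the $y_b$ in the same way. Expanding the product shows that $K^\top PL$ has entries $w\,\mathbf 1[a\le b](1+\sigma'\tau'x_aH_{ab}y_b^\top/9)$. So (4) holds.

Conversely, let $(K,L)$ solve (4). By Lemma 9, both kernels preserve levels. Let $s_a(i,\sigma)$ be the mean output sign of $K$ on input $(a,i,\sigma)$, and put

$$x_a(i)=\tfrac12\big(s_a(i,+1)-s_a(i,-1)\big)\in[-1,1].$$

Define $y_b$ from $L$ likewise. The equation $\mu K=\mu$ gives $\sum_{i,\sigma}s_a(i,\sigma)=0$. For $a\le b$, weight the entries of (4) at levels $(a,b)$ by the product of their signs and sum. The result is $4w\,x_aH_{ab}y_b^\top=4w\,t_{ab}$, so the bilinear system is solved.

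Applying (5) makes the instance positive, which proves hardness.

For the example, start from $\xi_1=1$, $\xi_1+\xi_2=\xi_3$, $\xi_2\xi_3=1$. Its only solution in the allowed range has $\xi_3=(1+\sqrt5)/2$. The vectors $x_a$ are rational linear functions of $K$, so every CICk has an irrational entry. The common sign in Lemma 8 is a continuous function on the set of CICks and takes both values $\pm1$. That set is therefore disconnected. ∎

**Proof of Theorem 1(2).** Corollary 5 and Proposition 7 cover positive instances. For general instances, take the laws $P,Q$ just constructed, with marginals $\mu,\nu$. Let $\mathcal X$ and $\mathcal Y$ each consist of two copies of the corresponding state space. Place the source marginals on the first copies and the target marginals on the second.

Set $G=\theta P/(\mu\otimes\nu)$ on the first copies, $G=\theta Q/(\mu\otimes\nu)$ on the second, and $G=0$ elsewhere. Choose the rational $\theta>0$ so that the column sums of $G$ are at most one. Then $G(x,y)=\langle e_x,\beta_y\rangle$, where $\beta_y$ is column $y$ completed by one extra coordinate to a probability vector.

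In Lemma 6, conditions (2) now say that $K$ and $L$ send first copies to second copies and that these restrictions solve (4). Existence is therefore $\exists\mathbb R$-hard. ∎

**Remark.** The one-state nodes and unchanged marginals in these reductions are inessential. One may append an independent fair coin to any node, or a coin with domain-dependent bias to any block. A kernel can simulate, discard and resample the coins in its own block, so existence of a CICk is unaffected.

### 4.4 Deterministic specialisation

Felekis et al. also consider deterministic components. Their complexity is different.

**Proposition 10 (Deterministic maps).** *On positive instances, existence of a deterministic CICk is in P for separated diagrams. For every other diagram, it is polynomial-time equivalent to graph isomorphism.*

The proof is in Appendix B.

## 5. Approximate Transport

We use the transport error of Felekis et al. with total variation as the discrepancy. We retain all coordinates, so that the error vanishes exactly on CICks:

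$$\mathcal E(K)=\frac1{|\mathcal I|}\sum_{\iota\in\mathcal I}\operatorname{TV}\big(P_s^{(\iota)}K,\,P_t^{(\iota)}\big),\qquad \mathcal E^\star=\min_{K\text{ constructive}}\mathcal E(K).$$

**Theorem 11 (Limits of approximation).** *Fix a diagram with $m$ blocks, with instances as in Definition 1.*

1. *If it is separated, a kernel with $\mathcal E(K)\le(2m-1)\mathcal E^\star$ can be found in polynomial time.*
2. *Otherwise, approximating $\mathcal E^\star$ within any finite factor is NP-hard, even on positive instances.*
3. *If it is adjacent, then for every fixed $0<\varepsilon<1$ it is NP-hard to distinguish $\mathcal E^\star=0$ from $\mathcal E^\star\ge1-\varepsilon$, even on positive instances with $\mathcal I=\{\emptyset\}$.*

*Proof.* For (1), let $\mathcal E_i(K_i)$ be the error after the other blocks are summed out. Then $\mathcal E_i(K_i)\le\mathcal E(K)$, and minimising $\mathcal E_i$ is a linear program.

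Write $SK=r\bigotimes_i\rho_i$ and $T=r'\bigotimes_i\rho_i'$, where the $\rho_i,\rho_i'$ are probability vectors. Telescoping gives

$$\|SK-T\|_1\le\|r\rho_1-r'\rho_1'\|_1+\sum_{i\ge2}r'\|\rho_i-\rho_i'\|_1.$$

Each term of the sum is at most $|r-r'|+\|r\rho_i-r'\rho_i'\|_1\le2\|r\rho_i-r'\rho_i'\|_1$. Hence $\mathcal E\le\mathcal E_1+2\sum_{i\ge2}\mathcal E_i$, and minimising each $\mathcal E_i$ separately proves (1).

Part (2) follows from Theorem 1, since such an approximation decides whether $\mathcal E^\star=0$. Part (3) is proved in Appendix A. ∎

For $\mathcal I=\{\emptyset\}$, the error $\mathcal E(K)$ is the smallest half-width that certifies all event probabilities at once, and half-width one is trivial. Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method on an adjacent diagram can guarantee a kernel with any fixed nontrivial half-width, even when an exact kernel is promised to exist.

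The proof of (3) encodes a two-prover colouring game in the source and its winning transcripts in the target. Unlike a prover, a kernel can rewrite its question. We attach correlated random tags that expose any rewriting that would change the winning condition.

## 6. Guidelines for Practitioners

**Reading the diagram.** On a separated diagram, the linear programs of Proposition 2 give all CICks. On other diagrams, failure of a stagewise search does not show that no CICk exists, since different earlier choices may succeed.

**Restoring linearity.** Group together blocks that are connected through directed edges or shared invariant child districts, and let one component act on each group. Every district factor in (1) then involves at most one group, so the proof of Proposition 2 applies. The cost is that the kernel acts jointly within each group.

## 7. Conclusion

On finite state spaces, linear feasibility describes constructive transport for all instances exactly when the diagram is separated. A shared invariant child makes the problem combinatorial for positive models. An edge between shifted districts makes it as hard as real polynomial feasibility, and also makes every fixed nontrivial additive error guarantee NP-hard.

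**Limitations.** The lower bounds are worst-case statements with growing state spaces. They concern constructive kernels matching joint laws, and do not address the linear-Gaussian certificates of Felekis et al. Under confounding, they allow every mechanism of a shifted district to change. If only some may change, the upper bounds still hold, but the problem may be easier.

**Future work.** We leave open the classification for partly shifted districts and the best additive approximation on married diagrams.

## Appendix A. Proof of the hardness gap

### A.1 The colouring game

We use two known results.

- There is $\delta>0$ such that it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a $\delta$ fraction of the edges monochromatic (Feige et al., 2002).
- If a two-prover one-round game has value at most $1-\delta'$, with $\delta'>0$, its $k$-fold parallel repetition has value at most $2^{-ck}$. Here $c>0$ depends only on $\delta'$ and the sizes of the answer sets (Raz, 1998).

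Given a 5-regular graph $(V,E)$, order the endpoints of each edge. Alice receives a uniform edge and answers with distinct colours for its endpoints. Bob receives a uniform endpoint of that edge and answers with a colour. They win if they agree at Bob's vertex.

In the negative case, this game has value at most $1-\delta/2$. Its $k$-fold repetition has questions $e\in E^k$ and $v\in V^k$, and Alice has $6^k$ answers. Call $e$ and $v$ *incident* if they are incident in every coordinate. Each question is incident to at most $5^k$ others.

Compute a proper 6-colouring $\phi$ greedily. The *type* of a question is the ordered list of $\phi$-colours of its vertices. For incident questions, the types determine which endpoint Bob holds in each coordinate. The winning condition therefore depends only on the types and the answers. Number the types on each side by elements of $[t]$, where $t=36^k$.

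### A.2 Tags

The next lemma adapts the probabilistic construction of non-malleable two-source extractors (Cheraghchi and Guruswami, 2014). Its role resembles that of robustly asymmetric graphs in O'Donnell et al. (2014) and Goldreich and Wigderson (2021).

A *tag* is an element of $\Omega=[N]\times\mathbb Z_R$. Given $\psi:([t]\times[N])^2\to\mathbb Z_R$, call the typed tags $(a,(s,r))$ and $(b,(s',r'))$ *linked* if

$$r'-r=\psi((a,s),(b,s')).$$

Let $\lambda_{ab}$ be the uniform law on the $N^2R$ pairs of tags that are linked at types $(a,b)$. Its marginals are uniform, and it is pointwise at most $R$ times the uniform law on $\Omega^2$.

**Lemma 12 (Tags).** *For all positive integers $t,R,C$ and all $\theta>0$, there are $N$ and $\psi$ such that, for all $a,b\in[t]$:*

1. *$\lambda_{ab}(A\times B)\le|A||B|/|\Omega|^2+\theta$ for all $A,B\subseteq\Omega$.*
2. *Let $F,G:\Omega\to[t]\times\Omega$ be partial maps that are at most $C$-to-one, and let $(\omega,\omega')\sim\lambda_{ab}$. With probability at most $1/R+\theta$, the images $F(\omega),G(\omega')$ are defined, are linked, and have a type pair other than $(a,b)$.*

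*Proof.* Choose the $t^2N^2$ values of $\psi$ independently and uniformly. For each event above, count the linked pairs in it.

In (1), the expected count is $|A||B|/R$. In (2), a pair of tags is counted only if two distinct entries of $\psi$ take prescribed values, so the expected count is at most $|\Omega|^2/R^2=N^2$. Dividing by $N^2R$ gives the stated main terms.

Changing one entry of $\psi$ changes either count by at most $R^2+(RC)^2\le2R^2C^2$. By the bounded differences inequality (McDiarmid, 1989), a count exceeds its mean by $\theta N^2R$ with probability at most

$$\exp\!\big(-\theta^2N^2/(2t^2R^2C^4)\big).$$

There are at most $t^2\big(4^{NR}+(tNR+1)^{2NR}\big)=e^{O(N\log N)}$ events. A union bound succeeds for large $N$. ∎

### A.3 The reduction

Set $R=\lceil10/\varepsilon\rceil$ and $\eta=1/R$. Choose $k$ so that the repeated game has value at most $\eta$ in the negative case. Put

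$$H=5^kR^2,\qquad C=6^kHR,\qquad\theta=\eta/6^k,$$

and take $N,\psi$ from Lemma 12. These choices depend only on $\varepsilon$, so the reduction is deterministic and runs in polynomial time.

In both domains, draw questions $(e,v)$ from the repeated game. Then draw tags $(\omega,\omega')\sim\lambda_{ab}$, where $a,b$ are the types of $e,v$.

- **Source $P$.** Draw a uniform tuple $\pi\in S_3^k$ of colour permutations. Output $X=(e,\pi,\omega)$ and $Y=(v,\pi,\omega')$.
- **Target $Q$.** Draw a uniform answer $c$ for Alice, let $c'$ be Bob's unique winning reply, and draw a uniform string $\zeta\in\{0,1\}^k$. Output $X=(e,c,\omega)$ and $Y=(v,(c',\zeta),\omega')$.

Each middle coordinate has $6^k$ values, so we may identify the source and target state spaces. All four marginals are uniform. The final instance is the positive pair $(P_\eta,Q_\eta)$ of (5), placed on an edge between two blocks.

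**Completeness.** Given a proper 3-colouring, each kernel keeps its question and tag, and answers according to that colouring permuted by $\pi$. The second kernel also draws $\zeta$. A uniform permutation makes two distinct colours a uniform distinct pair. This is the usual zero-knowledge recolouring, also used by Feige et al. Thus (4) holds and $\mathcal E^\star=0$.

**Soundness.** In the negative case, we show that every pair $(K,L)$ satisfies

$$1-\operatorname{TV}(K^\top PL,Q)=\sum_{x',y'}\min\big\{(K^\top PL)(x',y'),\,Q(x',y')\big\}\le8\eta.\tag{6}$$

At most an $\eta$ fraction of the columns of $K$ have sum greater than $R$, and likewise for $L$. Since $Q$ has uniform marginals, these output states contribute at most $2\eta$ to (6).

Set those columns to zero, obtaining $\tilde K$ and $\tilde L$. The remaining contribution is at most the mass of $\tilde K^\top P\tilde L$ on $\operatorname{supp}Q$. This mass is bilinear in $(\tilde K,\tilde L)$. Each matrix lies in the polytope of nonnegative matrices with row sums at most $1$ and column sums at most $R$. That polytope has integral vertices, by total unimodularity of bipartite incidence matrices (Schrijver, 1986, Chapter 19). It therefore suffices to prove

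$$\Pr_P\big[(f(X),g(Y))\in\operatorname{supp}Q\big]\le6\eta\tag{7}$$

for partial maps $f,g$ that are at most $R$-to-one. Call the event in (7) *success*. It requires incident output questions, winning output answers and linked output tags.

Condition on $(e,v,\pi)$, with types $(a,b)$. Call a tag $\omega$ at which $f(e,\pi,\cdot)$ is defined *light* if at most $|\Omega|/H$ tags produce the same output question, and *heavy* otherwise. Use the same terms for $g$. Every success falls under one of three cases.

*Case 1: the output types are $(a,b)$.* The output answers then also win on the original questions. Assign arbitrary answers where $f$ or $g$ is undefined. The tag pairs whose answers win on $(e,v)$ form at most $6^k$ disjoint rectangles, one for each answer of Alice. By Lemma 12(1), their probability exceeds its value under independent uniform tags by at most $6^k\theta=\eta$.

With independent tags, the answers form a strategy for the repeated game, with shared randomness $\pi$ and private randomness $\omega,\omega'$. Averaged over $(e,v,\pi)$, this strategy wins with probability at most $\eta$. This case contributes at most $2\eta$.

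*Case 2: one of the tags is light.* For each $\omega'$, at most $5^k|\Omega|/H$ light tags $\omega$ produce an incident output question. The same bound holds with the sides exchanged. Since $\lambda_{ab}$ is at most $R$ times the uniform law, this case contributes at most $2R\,5^k/H=2\eta$.

*Case 3: both tags are heavy and the output types differ from $(a,b)$.* For heavy $\omega$, let $F(\omega)$ consist of the output type and output tag of $f$. Heavy tags produce at most $H$ output questions. There are $6^k$ middle coordinates, and each output state has at most $R$ preimages. So $F$ is at most $C$-to-one. The same holds for the map $G$ defined from $g$. By Lemma 12(2), this case contributes at most $1/R+\theta\le2\eta$.

These bounds prove (7), and hence (6). Replacing $P,Q$ by $P_\eta,Q_\eta$ changes the distance by at most $2\eta$. Therefore $\mathcal E^\star\ge1-10\eta\ge1-\varepsilon$. ∎

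## Appendix B. Proof for deterministic maps

A deterministic component must send one full-support law to another on the same finite set. It is therefore a bijection $\tau_i$.

For a separated diagram, Proposition 2 requires $S_i(x)=T_i(\tau_i(x))$ for all slices. Such a bijection exists exactly when the source and target states have the same multiset of value lists. This is decided by sorting.

For any diagram, build a coloured graph from each model. Include a vertex of colour $i$ for each state of $B_i$. For each table position $(\iota,x_1,\dots,x_m,z)$, include a vertex joined to $x_1,\dots,x_m$ and coloured by $\iota$, $z$ and the table entry. Colour-preserving isomorphisms correspond exactly to deterministic CICks. The problem therefore reduces to coloured graph isomorphism, and hence to graph isomorphism.

For hardness on a married diagram, use the instance of Proposition 7. If $K$ is a permutation matrix, then so is $A$. It must send $ij$ to $\pi(i)\pi(j)$, so (3) holds with equality and $F\cong F'$. Conversely, for an isomorphism $\pi$, the kernels constructed there are permutation matrices.

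For hardness on an adjacent diagram, take two graphs with equal numbers of vertices and of edges. Let $X$ index vertices and $Y$ index edges. Take $P(x,y)\propto1+\mathbf 1[x\in y]$ in the first graph, and define $Q$ in the same way from the second. Permutation solutions of (4) are exactly the graph isomorphisms. ∎
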